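# Adaptive Prescribed-Time Control Under Measurement Noise: The Role of a Known Bound on Parameter Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive prescribed-time controllers exist for strict-feedback systems whose parameters vary in a completely unknown compact set. Whether they can be made robust to measurement noise has remained open. We show that the answer depends on knowing how much the parameters vary. First, given bounds on the variation of the parameters and on the relative variation of the input gain, we construct a causal controller that knows neither the size of the parameters, nor the size or sign of the input gain, nor the noise level. Its state and input are bounded under all bounded disturbances and bounded right-continuous noise. From the prescribed time on, the bound is independent of the initial state and vanishes with the perturbations. For nonflat regressors, including all analytic ones, the loop is input-to-state stable. Second, we prove a converse for systems of order at least two that satisfy a nondegeneracy condition. The condition holds, for example, if some parameter enters only one equation, multiplied by a power of the first state. For these systems, no causal controller that meets the deadline for all bounded parameter signals can keep its state and input uniformly bounded under small noise. If that equation is not the first, even asymptotic regulation is incompatible with such a bound. Finally, first-order systems need no bound on the parameter variation.

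## I. Introduction

Prescribed-time control steers the state to zero by a deadline that does not depend on the initial condition. After the time-varying design of [2], adaptive versions were obtained for strict-feedback systems with unknown constant parameters [3]. For time-varying parameters, the congelation of variables method [4] gives asymptotic regulation when the center of the parameter set is unknown but its radius is known. Ye and Song [1] removed the knowledge of the radius and obtained prescribed-time convergence. They ended by asking for prescribed-time schemes that cope with measurement noise when the control coefficient is unknown and the parameters vary.

Noise is the best-known weakness of the method. Aldana-López *et al.* [5] proved that a class of time-varying prescribed-time algorithms is fragile under arbitrarily small noise. The recent study of gain limitations in [6] lists measurement noise among its open questions. The obstruction in [5] belongs to a class of controllers, and other designs avoid singular gains [7]–[9]. In particular, estimates of input-to-state stability (ISS) type with respect to noise are available for perturbed integrator chains [7] and for known linear plants [8]. Without a deadline or adaptation, strict-feedback systems can be made globally robust to measurement errors [10].

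On the adaptive side, [11] gives a fixed-time model reference scheme with an ISS estimate for disturbances. Deadzone-adapted controllers [12], [13] allow arbitrary bounded time-varying parameters, but guarantee regulation only to a residual set. To our knowledge, no earlier controller for strict-feedback systems combines an exact deadline, parameters of unknown size, and global robustness to additive noise of unknown size. We also know of no obstruction to this combination that covers all controllers.

This paper supplies both a controller and an obstruction. The dividing line is the assumption that separates [4] from [1]. The contributions are as follows.

- **Sufficiency.** Suppose that bounds on the variation of the parameters and on the relative variation of the input gain are known. Then exact prescribed-time regulation is compatible with global robustness to noise and disturbances, for all smooth strict-feedback regressors and an unknown control direction. Nonflat regressors give prescribed-time ISS.
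- **Necessity.** Under a nondegeneracy condition met by both examples of [1], no causal controller achieves this without a bound on the parameter variation. Under a slightly stronger condition, met by the wing-rock example, asymptotic regulation is excluded as well. The reason is that small noise on a known plant can reproduce exactly the measurements of a noise-free plant with time-varying parameters.
- **The scalar exception.** For first-order systems, prescribed-time ISS requires no bound on the parameter variation.

The design borrows switching through a fixed list of controllers [14], [15], nested relays [16], and zooming [17]. Its main new element is a coarse test that a plant of moderate size passes even under large noise. Passing the test certifies a bound on the unknown nonlinearity of any plant, whatever its size.

Section II states the problem and two lemmas. Section III constructs the controller. Section IV gives the main results and their proofs, Section V applies them to the examples of [1], and Section VI concludes.

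*Notations:* $|\cdot|$ is the maximum norm and $\underline x_i=(x_1,\dots,x_i)$. We put $\operatorname{sgn}0=1$, and $\operatorname{sat}$ is the projection onto $[-1,1]$. For a function $g$ on $\mathbb R^i$, $\|g\|=\max_{|z|\le1}|g(z)|$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. Differential relations hold almost everywhere.

## II. Problem Formulation and Some Preliminaries

### A. Problem Formulation

Fix $T>0$ and consider

$$
\begin{aligned}
\dot x_i&=x_{i+1}+\phi_i(\underline x_i)^\top\theta(t)+d_i(t),\quad i<n,\\
\dot x_n&=b(t)u+\phi_n(x)^\top\theta(t)+d_n(t),\\
y&=x+\nu(t).
\end{aligned}\tag{1}
$$

The regressors $\phi_i:\mathbb R^i\to\mathbb R^q$ are known and smooth, with $\phi_i(0)=0$. The signals $\theta,b,d$ are measurable, and the noise $\nu$ is right-continuous. Only $y$ is measured. The perturbation level

$$\varepsilon=\sup_{t\ge0}\max\{|\nu(t)|,|d(t)|\}$$

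is finite and unknown.

**Assumption 1.** There is an unknown $M\ge1$ with $|\theta(t)|\le M$. There is a known $\delta\in[0,\infty]$ such that $|\theta(t)-\theta(s)|\le\delta$ whenever $|t-s|\le T$.

**Assumption 2.** With the same unknown $M$, $1/M\le|b(t)|\le M$. There is a known finite $\kappa\ge1$ such that $1/\kappa\le b(t)/b(s)\le\kappa$ whenever $|t-s|\le T$. The sign of $b$ is unknown.

**Remark 1.** Constant parameters correspond to $\delta=0$. A known radius, as in [4], or a known bound on $\dot\theta$ gives $\delta<\infty$. The assumption on $\theta$ in [1] corresponds to $\delta=\infty$. Unlike [1], we do not know the sign of $b$ or a lower bound on $|b|$, but we do know $\kappa$.

**Definition 1.** A *causal controller* is any map that assigns a value $u(t)$ to the history $y|_{[0,t]}$. The closed loop is *well posed* on an interval $I$ starting at $0$ if it has a Carathéodory solution on $I$, and every solution on an initial subinterval is a restriction of it.

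This definition includes time-varying, dynamic, switched, sampled and delayed feedback.

**Definition 2.** A causal controller achieves *robust prescribed-time regulation* if for every $M$ there are $\beta,\gamma\in\mathcal K_\infty$ and $c_0\ge0$ with the following property. For all signals satisfying Assumptions 1–2, all perturbations and all $x(0)$, the loop is well posed on $[0,\infty)$ and

$$
\max\{|x(t)|,|u(t)|\}\le
\begin{cases}
\beta(|x(0)|)+c_0+\gamma(\varepsilon),&t<T,\\
\gamma(\varepsilon),&t\ge T.
\end{cases}\tag{2}
$$

If $c_0=0$ for every $M$, the controller achieves *prescribed-time ISS*.

***Control Objective:*** Decide when (2) is achievable, and construct a controller when it is. For $\varepsilon=0$, (2) requires the state to reach zero no later than $T$ and to stay there.

The regressors are called *nonflat* if no nonzero function $\phi_i^\top\ell$, with $\ell\in\mathbb R^q$, has all its derivatives equal to zero at the origin. Analytic regressors are nonflat.

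The next condition is used only for the converse.

**Assumption 3.** There are indices $j\le i\le n$ with $j<n$, and a continuous map $\psi:\{x\in\mathbb R^n:x_j\ne0\}\to\mathbb R^q$, such that

$$\phi_i(\underline x_i)^\top\psi(x)=1,\qquad \phi_k(\underline x_k)^\top\psi(x)=0\quad(k\ne i).$$

**Remark 2.** Assumption 3 implies $n\ge2$. It says that the parameters can act on equation $i$ alone whenever $x_j\neq0$. It holds if some parameter appears only in equation $i$, multiplied by a positive integer power of $x_j$ with $j<n$. The remaining regressors are then arbitrary.

### B. Useful Lemmas

The spaces $\mathcal G_i=\{\phi_i^\top\ell:\ell\in\mathbb R^q\}$ are finite-dimensional. Hence there is $\rho_0$ such that no nonzero element of any $\mathcal G_i$ vanishes on the whole cube $|z|\le\rho_0$. After dividing $x,u,y,\nu,d$ by $\rho_0$, we may assume that $\|\cdot\|$ is a norm on each $\mathcal G_i$.

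Dividing these signals by a further factor $a\in(0,1]$ gives a system of the form (1) with the same $\theta,b$ and with regressors $\phi_i^a(z)=\phi_i(az)/a$.

**Lemma 1.** There is a nondecreasing $K:[0,\infty)\to[1,\infty)$ such that, for all $a\in(0,1]$,

$$|\phi_i^a(z)^\top\ell|\le K(|z|)\,|z|\,|\ell|.\tag{3}$$

Moreover, for $a=1$, every $g=(\phi_i^a)^\top\ell$ satisfies

$$|g(z)-g(z')|\le K(\rho)\,\|g\|\,|z-z'|,\qquad |z|,|z'|\le\rho.\tag{4}$$

If the regressors are nonflat, $K$ can be chosen so that (4) holds for all $a\in(0,1]$.

*Proof:* See Appendix I. ∎

**Lemma 2.** There is $C_n\ge1$ with the following property. Let $1\le p\le n$ and $h/2\le s_1-s_0\le h$. Suppose that $z^{(p-1)}$ is absolutely continuous and $|z^{(p)}|\le U$ on $[s_0,s_1]$, and that $|z|\le Uh^p$ on $[s_1-h/2,s_1]$. Then

$$|z^{(k)}(s_0)|\le C_nUh^{p-k},\qquad 0\le k<p.$$

*Proof:* See Appendix II. ∎

Both lemmas are elementary inequalities of the classical Markov type.

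## III. Prescribed-Time Control Design

In this section $\delta<\infty$. We define a relay cascade, use it to build one attempt at regulation, and then add a supervisor that selects the attempts.

### A. Relay Cascade

Consider the auxiliary system

$$\dot x_i=x_{i+1}+F_i(t)\ \ (i<n),\qquad \dot x_n=B(t)\big(v+F_n(t)\big),\tag{5}$$

with $B(t)\ge1$ and measurement $y=x+\nu$.

The *data* of a cascade are $(\Lambda,R,E,\eta,\tau)$. Here $\Lambda\ge0$ is a nondecreasing drift bound, $R\ge1$ bounds the initial state, $E\ge1$ bounds the noise, $\eta\in(0,1]$ is a tolerance, and $\tau>0$ is the duration. Put $A_0=8(R+E)$ and $h_0=\tau$. Choose $A_1,h_1,\dots,h_{n-1},A_n$, in this order, so that

$$
\begin{gathered}
A_i=\max\Big\{A_{i-1},\ 4\Lambda(4A_{i-1}),\ \frac{2000A_{i-1}}{h_{i-1}}\Big\},\\
0<h_i\le\frac{\eta}{15A_i},\qquad \frac{h_{i-1}}{100h_i}\in\mathbb N.
\end{gathered}\tag{6}
$$

Each $h_i$ may be taken as small as desired once $A_i$ is fixed.

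A *call of layer $i$* has a command $\chi\in\{0,\pm A_{i-1}\}$ and lasts $h_{i-1}$. It consists of four *phases*, in which the reference $r$ takes the values

$$-A_{i-1},\qquad A_{i-1},\qquad -A_{i-1},\qquad \chi .$$

Each of the first three phases lasts $h_{i-1}/100$.

- If $i<n$, the call is divided into *ticks* of length $h_i$. At the start of each tick, layer $i+1$ is called with command $-A_i\operatorname{sgn}(y_i-r)$. On the last tick of the call, the command is $0$ instead.
- Layer $n$ applies $v=-A_n\operatorname{sat}\big((y_n-r)/\eta\big)$.

The *cascade* is one call of layer 1 with command $0$. It satisfies $|v|\le A_n$ for every measurement signal.

**Lemma 3.** Apply the cascade to (5) from a state with $|x|\le R$. Suppose that $|\nu|\le e\le E$, and that $|F_i(t)|\le\Lambda(|\underline x_i(t)|)$ for all $i$ whenever $|x(t)|\le4A_n$. Then $|x_i|<4A_{i-1}$ throughout, and $|x_i-r|\le e+\eta$ at the end of every phase of layer $i$. In particular, the final state satisfies $|x|\le e+\eta$.

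*Proof:* See Appendix III. ∎

### B. One Attempt

An attempt $\Pi(m,R,\tau,\varsigma)$ has a size guess $m\ge1$, a state bound $R\ge1$, a time budget $\tau\le T$, and a sign guess $\varsigma=\pm1$. Write

$$\Lambda_N(\rho)=NK(\rho)\rho+m.$$

*Step 1 (probing).* Apply $u=\varsigma mv$, where $v$ comes from a cascade with data $(\Lambda_m,R,m,1,\tau/4)$. For this cascade define

$$
\begin{aligned}
Y_i&=6\kappa A_i+6\delta A_{i-1}K(6A_{i-1})+m,\\
V_i&=Y_i\big(1+12A_{i-1}K(6A_{i-1})\big),
\end{aligned}\tag{7}
$$

and also require $h_i\le1/(2K(2)V_i)$ for $1\le i<n$. This is possible because $V_i$ is known once $A_i$ is fixed. Abort if some $|y_i|\ge5A_{i-1}$, or if $|y_i-r|>A_{i-1}/2$ at the end of a phase of layer $i$. Put

$$N=m+\delta+2\max_iY_i,\qquad R_1=6A_{n-1}.$$

*Step 2 (direction test).* Put

$$
\begin{gathered}
R_2=R_1+9m,\qquad D=\Lambda_N(R_2),\qquad h_*=\min\Big\{\frac\tau4,\frac m{R_2+D}\Big\},\\
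A_*=\max\{2\kappa D,\,12m/h_*\},\qquad G=\kappa A_*h_*/m.
\end{gathered}\tag{8}
$$

Let $t_1$ be the end of Step 1. Apply $u=\varsigma mA_*$ until $y_n\ge y_n(t_1)+4m$. Abort if this has not happened by $t_1+h_*$, or if $|y|\ge R_1+8m$ during the step.

For the last two steps, fix a *unit cascade* with data $(\rho\mapsto\rho+1,\,1,\,1,\,2^{-n-2},\,1)$. Let $X$ be its constant $4A_n$, and put

$$
\begin{gathered}
S=m+2+\Lambda_m(m+2),\\
\sigma_0=\min\Big\{\frac\tau8,\frac1{NK(1)},\frac1{2S}\Big\},\qquad
\lambda_0=\frac{\sigma_0^n}{m^2GX}.
\end{gathered}\tag{9}
$$

Note that $\sigma_0,\lambda_0\le1$. In both steps $u=\varsigma mGv$.

*Step 3 (approach).* Generate $v$ by a cascade with data $(\Lambda_N,R_2,m,\lambda_0/2,\tau/4)$. Let $X'$ be its constant $4A_n$.

*Step 4 (zooming).* Run stages $l=0,1,\dots$ with durations $\sigma_l=2^{-l}\sigma_0$ and amplitudes $\lambda_l=2^{-(n+1)l}\lambda_0$. In stage $l$, run the unit cascade in the time scale $t/\sigma_l$ and in the coordinates

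$$z_i=\sigma_l^{i-1}x_i/\lambda_l,\qquad \hat v=\sigma_l^nv/\lambda_l.\tag{10}$$

Its measurements are $\sigma_l^{i-1}y_i/\lambda_l$. Whatever is measured, stage $l$ has $|v|\le X\lambda_0\sigma_0^{-n}2^{-l}$.

Finally, choose $W>X'+m$ larger than every input magnitude allowed in the four steps. Abort at any time if $|y|\ge W$. By construction, $W$ also exceeds $R$, $R_2$ and $2m+2$. An attempt that is never aborted is *completed*. Every attempt lasts at most $\tau$, and a completed one lasts at least $\tau/4$.

### C. Supervisor

For $k\in\mathbb Z$ let

$$m_k=|k|+1,\qquad \varsigma_k=(-1)^k,\qquad \tau_k=2^{-|k|}T/12.$$

Let $W_k$ be the constant $W$ of $\Pi(m_k,R^{(k)},\tau_k,\varsigma_k)$, where $R^{(k)}=1+m_k$ for $k\le0$ and $R^{(k)}=W_{k-1}+m_k$ for $k\ge1$. Put $a_k=1$ for $k\ge0$, and $a_{k-1}=a_k/W_{k-1}$ for $k\le0$. The numbers $w_k=a_kW_k$ then satisfy

$$w_{k-1}+a_km_k=a_kR^{(k)}\le w_k.\tag{11}$$

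They increase with $k$, and tend to $0$ as $k\to-\infty$ and to $\infty$ as $k\to\infty$.

*Level $k$* runs $\Pi(m_k,R^{(k)},\tau_k,\varsigma_k)$ on the measurement $y/a_k$ and multiplies the resulting input by $a_k$. The controller repeats the following *cycle*.

1. Apply $u=0$ for time $T/4$, or until $|y|\ge w_0$ if that happens earlier.
2. If $y=0$, end the cycle. Otherwise let $k_0$ be the least integer with $|y|\le w_{k_0-1}$.
3. Run levels $k_0,k_0+1,\dots$, moving to the next level after each abort. End the cycle when a level is completed.

Such a cycle is called *free*. If the regressors are nonflat, all cycles are free. Otherwise the first two cycles are *forced*: rule 2 is replaced by taking the least $k_0\ge0$ with $|y|\le w_{k_0-1}$, even when $y=0$.

Since $\sum_k\tau_k=T/4$, every cycle lasts at most $T/2$. At a switching instant, $u$ takes the value given by the new rule.

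## IV. Main Results & Stability Analysis

### A. Main Theorems

**Theorem 1 (Robust Prescribed-Time Control With Known Variation).** Consider (1) under Assumptions 1–2 with $\delta<\infty$. The controller of Section III achieves robust prescribed-time regulation. If the regressors are nonflat, it achieves prescribed-time ISS.

**Theorem 2 (Impossibility With Unknown Variation).** Consider (1) under Assumption 3, with $b\equiv1$ and $d\equiv0$. Let $I=[0,T)$. If $j<i$ in Assumption 3, the choice $I=[0,\infty)$ is also allowed. Suppose that a causal controller has the following property.

> (R) There are $x^0\in\mathbb R^n$, $\varepsilon_0>0$ and $U>0$ such that, for $\theta\equiv0$, $x(0)=x^0$ and every Lipschitz noise with $|\nu|\le\varepsilon_0$, the loop is well posed on $I$ and $|x|,|u|\le U$ on $I$.

Then there are a bounded continuous $\theta:I\to\mathbb R^q$ and an initial state within $\varepsilon_0$ of $x^0$ for which the noise-free loop has a solution on $I$ that does not tend to zero as $t\to\sup I$.

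**Remark 3.** Property (R) involves one known plant, one initial state, one arbitrarily small noise level and one arbitrarily large bound. Thus no modification of the controller in [1] can gain (R) while keeping its noise-free guarantee for all bounded $\theta$.

### B. Two Corollaries

**Corollary 1 (Exact Criterion).** Let Assumption 3 hold, and fix $T$, $\kappa$ and $\delta\in[0,\infty]$. For the class of plants defined by Assumptions 1–2, the following are equivalent:

1. $\delta<\infty$.
2. Some causal controller achieves robust prescribed-time regulation.
3. Some causal controller satisfies (R) on $[0,T)$ and, when $\varepsilon=0$, makes every solution tend to zero as $t\to T$.

If $j<i$, these are also equivalent to:

4. Some causal controller satisfies (R) on $[0,\infty)$ and, when $\varepsilon=0$, makes every solution tend to zero as $t\to\infty$.

**Corollary 2 (First-Order Systems).** For $n=1$, prescribed-time ISS is achievable under Assumptions 1–2 for every smooth regressor, even if $\delta=\infty$.

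### C. Stability Analysis

We first study one attempt, started at time $t_0$ on a system with regressors $\phi_i^a$. In Lemmas 4 and 5, all signals and $\varepsilon$ refer to this scaled system. Put

$$f_i=(\phi_i^a)^\top\theta+d_i,\qquad \tilde b=\varsigma mb.$$

Let $L_i=1$ for $i<n$, and $L_n=\max\{1,|\tilde b(t_0)|\}$.

**Lemma 4.** Let $\varepsilon\le m$. Suppose that $M\le m$ or that (4) holds at the scale $a$. If Steps 1 and 2 are passed, then throughout the attempt

$$|f_i|\le L_i\big(NK(|\underline x_i|)|\underline x_i|+\varepsilon\big),\qquad G\tilde b\ge L_n.\tag{12}$$

*Proof:* If $M\le m$, the first inequality follows from (3). Otherwise let $g_i=(\phi_i^a)^\top\theta(t_0)/L_i$, and use the constants of the cascade in Step 1. Since that step was passed, $|x_i|\le6A_{i-1}$ during it. Assumptions 1–2, (3) and (7) then give

$$|\dot x_i-L_ig_i(\underline x_i)|\le L_iY_i\tag{13}$$

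during Step 1. At the end of each phase, $|x_i-r|\le A_{i-1}/2+m\le5A_{i-1}/8$. Hence, in every call of layer $i$, the state $x_i$ travels from below $-2$ to above $2$ and back below $-2$.

We prove $\|g_i\|\le2Y_i$ by induction on $i$. Suppose this holds for all $k<i$. By (4), (7) and (13), $|\dot x_k|\le V_k$ for $k<i$. Thus $x_k$ varies by at most $\zeta=1/(2K(2))$ on each tick of layer $k$.

Fix $p\in[-1,1]^i$. If $i>1$, there is a tick of layer 1 in which $x_1$ takes the value $p_1$. This tick is a call of layer 2. If $i>2$, that call contains a tick in which $x_2$ takes the value $p_2$. Continuing, we find a call of layer $i$ throughout which $|x_k-p_k|\le\zeta$ for all $k<i$.

In this call, $x_i$ crosses $[p_i-\zeta,p_i+\zeta]$ upward. Therefore $|\underline x_i-p|\le\zeta$ and $\dot x_i>0$ on a set of times of positive measure. At almost all these times, (13) gives $g_i(\underline x_i)\ge-Y_i$. By (4),

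$$g_i(p)\ge-Y_i-\tfrac12\|g_i\|.$$

The downward crossing similarly gives $g_i(p)\le Y_i+\frac12\|g_i\|$. Maximizing over $p$ yields $\|g_i\|\le2Y_i$.

The attempt lasts at most $T$, so $|\theta(t)-\theta(t_0)|\le\delta$ throughout. Together with (3) and (4), this proves the first inequality in (12).

Now consider Step 2. Since it was passed, $|x|\le R_2$ during it, and $x_n$ rose by at least $2m$ in time at most $h_*$. Moreover, $\dot x_n\le\tilde bA_*+L_nD$. There are two cases.

- If $|\tilde b(t_0)|\ge1$, then $|\tilde b|\ge L_n/\kappa$. A negative $\tilde b$ would give $\dot x_n\le L_n(D-A_*/\kappa)\le0$, which is impossible. So $\tilde b\ge L_n/\kappa\ge L_n/G$.
- If $|\tilde b(t_0)|<1$, then $L_n=1$. Since $Dh_*\le m$, the integral of $A_*\tilde b$ over the step is at least $m$. Hence $\tilde b\ge m/(A_*h_*)$ at some time, and Assumption 2 gives $\tilde b\ge1/G$ throughout the attempt. ∎

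**Lemma 5.** An attempt has the following properties.

- (i) If $M,\varepsilon\le m$, $|x(t_0)|\le R$ and $\varsigma b>0$, it is completed.
- (ii) If $M,\varepsilon\le m$ and it is completed, its final state satisfies $|x|\le\varepsilon+2$.
- (iii) Suppose that $M\le m$ or that (4) holds at the scale $a$. If it is completed and $\varepsilon\le2^{-n-2}\lambda_0$, its final state satisfies $|x|\le C\varepsilon^{1/(n+1)}$. Here $C$ depends only on $M$ and the design constants.

*Proof:* Assume first the hypotheses of (i). Then $\tilde b\ge1$, so in Step 1 the plant has the form (5) with drift bound $\Lambda_m$. Lemma 3 gives $|y_i|<5A_{i-1}$, and $|y_i-r|\le2m+1\le A_{i-1}/2$ at the ends of phases. Thus Step 1 is passed.

In Step 2, as long as $|x|\le R_2$, we have $\dot x_n\ge A_*-D\ge6m/h_*$, and each other state moves by at most $h_*(R_2+D)\le m$. The step ends no later than the time at which $x_n$ has risen by $6m$. So it ends within time $h_*$, with $|y|\le R_1+7m$ throughout, and is passed.

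Under the hypotheses of any of (i)–(iii), Lemma 4 now applies. In Steps 3 and 4 the plant therefore has the form (5) with $B=G\tilde b\ge1$ and

$$|F_i|\le NK(|\underline x_i|)|\underline x_i|+\varepsilon.\tag{14}$$

Step 3 starts with $|x|\le R_2$. By Lemma 3 it is passed and ends with $|x|\le\varepsilon+\lambda_0/2$.

Let $M,\varepsilon\le m$. In Step 4, (9) gives $|bu|\le1$, so $|\dot x|\le S$ while $|x|\le m+2$. The step lasts $2\sigma_0\le1/S$. Hence $|x|\le\varepsilon+2$ throughout, and no abort occurs. This proves (i) and (ii).

For (iii), let $J\in\{1,2,\dots,\infty\}$ be the first index $l$ with $\varepsilon>2^{-n-2}\lambda_l$. Stage 0 starts with $|z|\le1$. Suppose that a stage $l<J$ does too. In the coordinates (10), the system has the form (5) with drift $\sigma_l^iF_i/\lambda_l$ and noise at most $2^{-n-2}$. If $|z|\le X$, then $|x|\le X\lambda_l\sigma_l^{1-n}\le1$. In that case (14) gives

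$$\frac{\sigma_l^i|F_i|}{\lambda_l}\le NK(1)\sigma_l|\underline z_i|+\frac{\varepsilon}{\lambda_l}\le|\underline z_i|+1.$$

By Lemma 3, the stage ends with $|z|\le2^{-n-1}$. Passing to the next coordinates multiplies $z_i$ by $2^{n+2-i}\le2^{n+1}$. So stage $l+1$ also starts with $|z|\le1$.

If $\varepsilon=0$, then $J=\infty$ and the final state is zero. Otherwise stage $J$ starts with

$$|x|\le\xi:=\lambda_0\sigma_0^{-n}2^{-J},\qquad 2^{-J}<\big(2^{n+2}\varepsilon/\lambda_0\big)^{1/(n+1)}.$$

From then on $|u|\le mGX\xi$. The attempt is completed, so $|x|\le W+m$, and therefore

$$|\dot x|\le\big(1+MK(W+m)\big)|x|+MmGX\xi+\varepsilon.$$

Gronwall's inequality over the remaining time, which is at most $2$, proves (iii). ∎

***Proof of Theorem 1:*** Fix $M$. All bounds below are uniform over the plants with this $M$ and over the starting times of cycles.

Between switches, the loop is a Carathéodory equation that is locally Lipschitz in $x$. Each switch is either scheduled or occurs when a right-continuous signal first enters a closed set. Thus the controller is causal and determines the solution uniquely. The threshold rules prevent finite escape within a waiting period or a level. Since $x$ and $u$ are bounded there, $x$ has a limit at the end of Step 4.

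By induction over the levels of a cycle,

$$
\begin{aligned}
&|x|\le w_{k-1}+\varepsilon&&\text{on entering level }k,\\
&|x|\le w_k+\varepsilon,\quad |u|\le w_k&&\text{during level }k.
\end{aligned}\tag{15}
$$

Call $k$ *sufficient* if $m_k\ge M$ and $a_km_k\ge\varepsilon$. By (11), (15) and Lemma 5(i), a sufficient level with the correct sign is completed whenever it is entered. The signs alternate. Consequently, if $k\ge k_0$ and both $k$ and $k+1$ are sufficient, the cycle ends at a level at most $k+1$. Every $k\ge k^+(\varepsilon):=\lceil\max\{M,\varepsilon\}\rceil$ is sufficient.

We establish four facts about a cycle with initial state $x^{\rm in}$ and final state $x^{\rm out}$.

*Fact 1: If $|x^{\rm in}|,\varepsilon\le\rho$, then $x$ and $u$ are bounded on the cycle in terms of $\rho$. The length of the cycle has a positive lower bound depending on $\rho$.*

During the wait, $|x|\le w_0+\rho$. This bounds $k_0$ from above, so the final level is at most some $\bar k(\rho)\ge1$. Now (15) bounds $x$ and $u$. If the wait is cut short, then $k_0\ge1$, and a level in $[1,\bar k(\rho)]$ is completed. Hence the cycle lasts at least $\tau_{\bar k(\rho)}/4$.

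*Fact 2: For a free cycle, the bound on $x$ and $u$ in Fact 1 can be chosen to tend to zero as $\rho\to0$.*

For $\rho\le1$, Gronwall's inequality gives $|x|\le C\rho$ during the wait. Fix any integer $k\le-M-1$. For small enough $\rho$, both $k$ and $k+1$ are sufficient, and either the cycle ends under rule 2 or $k_0\le k$. No level above $k+1$ is then used, so

$$\max\{|x|,|u|\}\le\max\{C\rho,\ w_{k+1}+\rho\}.$$

Since $k$ is arbitrary and $w_{k+1}\to0$ as $k\to-\infty$, the fact follows.

*Fact 3: For every initial state, $|x^{\rm out}|\le H(\varepsilon):=w_{k^+(\varepsilon)}+\varepsilon+2$.*

If the cycle ends under rule 2, then $|x^{\rm out}|\le\varepsilon$. If its final level is at most $k^+(\varepsilon)$, use (15). If the final level is larger, use Lemma 5(ii) with $a_k=1$.

*Fact 4: We have $x^{\rm out}\to0$ as $\varepsilon\to0$, uniformly for $|x^{\rm in}|\le\rho$. This holds for every $\rho$ if the cycle is forced or the regressors are nonflat. For any free cycle it holds with some $\rho=\rho_M>0$.*

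Given $\zeta>0$, choose $k_-$ with $w_{k_-}\le\zeta$. If the cycle ends under rule 2 or at a level at most $k_-$, then $|x^{\rm out}|\le\zeta+\varepsilon$. Otherwise, for $\varepsilon\le1$, the final level lies in the finite set $k_-<k\le\bar k(\max\{\rho,1\})$.

It remains to check that Lemma 5(iii) applies to that level. In a forced cycle $a_k=1$, so (4) holds. For nonflat regressors, (4) holds at every scale. In a free cycle with sufficiently small $|x^{\rm in}|$ and $\varepsilon$, the proof of Fact 2 gives a final level $k\le-M$, so $m_k\ge M$. Hence $\limsup_{\varepsilon\to0}|x^{\rm out}|\le\zeta$ uniformly, which proves the fact. The same argument gives $x^{\rm out}=0$ when $\varepsilon=0$.

We now combine the four facts. Let $x^{[l]}$ be the initial state of cycle $l$. By Fact 3, $|x^{[l]}|\le H(\varepsilon)$ for $l\ge2$. By Fact 1, the cycle lengths are bounded below, so the solution exists on $[0,\infty)$.

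Apply Fact 4 to the second cycle with $\rho=H(1)$. It gives $x^{[3]}\to0$ as $\varepsilon\to0$, uniformly in $x(0)$. All later cycles are free. For small $\varepsilon$, Fact 4 shows that they map the ball of radius $\rho_M$ into a smaller ball whose radius tends to zero with $\varepsilon$. Hence $\sup_{l\ge3}|x^{[l]}|$ is at most $H(\varepsilon)$ and tends to zero with $\varepsilon$, uniformly in $x(0)$.

By Facts 1 and 2, from the third cycle on, $x$ and $u$ are bounded by a nondecreasing function of $\varepsilon$ that tends to zero at zero. Such a function has a $\mathcal K_\infty$ majorant. The third cycle starts no later than $T$, so the second line of (2) follows.

On the first two cycles, two applications of Fact 1 bound $x$ and $u$ by a nondecreasing function of $\max\{|x(0)|,\varepsilon\}$. This gives the first line of (2). For nonflat regressors both cycles are free, so Fact 2 makes this function tend to zero at zero. Then $c_0=0$. ∎

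***Proof of Theorem 2:*** Let $i,j$ be the indices in Assumption 3. We construct a small noise for the plant with $\theta\equiv0$ such that $y$ does not converge to zero. We then show that $y$ is itself a noise-free trajectory for another $\theta$.

Fix $h\in(0,1]$, to be chosen small, and put

$$V=U+\varepsilon_0,\quad c=Uh^{n+1-j},\quad r=4C_nUh^{n+1-i},\quad s=\min\Big\{\frac h2,\frac c{2V}\Big\}.$$

Note that $c\le r$.

*Step 1: Form of the noise.* Let $\nu_k=0$ for $k>i$ and $\dot\nu_k=\nu_{k+1}$ for $k<i$. Initially $\nu_j(0)=c\operatorname{sgn}x^0_j$, and all other components vanish. With $y_{n+1}=u$, the measurement satisfies

$$\dot y_k=y_{k+1}\quad(k\ne i),\qquad \dot y_i=y_{i+1}+\dot\nu_i.\tag{16}$$

We will select times $0=t_0<t_1<\cdots$ with $h/2\le t_{l+1}-t_l\le h$. The component $\nu_i$ is constant except on the *ramps* $[t_l,t_l+s]$. On each ramp it moves monotonically, along a fixed smooth profile with zero slope at both ends, to the value

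$$\mu(t_l)+r\operatorname{sgn}\big(x_i(t_l)+\mu(t_l)\big).\tag{17}$$

If $j=i$, we take $\mu=\nu_i$. If $j<i$, we take $\mu=\sum_{k<i}\alpha_k\nu_k$, where the feedback $\nu_i=\mu$ makes the integrator chain $(\nu_1,\dots,\nu_{i-1})$ exponentially stable.

*Step 2: The noise is small.* The following bounds hold for any such times and any signs in (17), up to time $h$ after the start of the latest ramp.

If $j=i$, then $I=[0,T)$ and there are at most $2T/h+1$ ramps. Thus

$$|\nu_i|\le c+(2T/h+1)r=O(h^{n-i}).$$

This tends to zero with $h$, because $i=j<n$. The lower components are iterated integrals of $\nu_i$ over a bounded interval.

If $j<i$, let $Q$ be the maximum of $|\nu|$ on the finite interval constructed so far. Below, $C$ denotes constants independent of $h$ and of that interval. We have $|\dot\mu|\le CQ$. Every value $\nu_i(t)$ lies between two numbers of the form $\mu(t')+O(r)$ with $|t-t'|\le2h$. Hence $|\nu_i-\mu|\le C(r+hQ)$. Exponential stability gives $Q\le C(r+hQ)$, so $Q\le2Cr=O(h)$ for small $h$.

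Fix $h$ so that $|\nu|\le\varepsilon_0$ in either case.

*Step 3: Choice of the times.* We maintain $|y_j(t_l)|\ge c$, which holds at $t_0$. Given $t_l$, extend the noise to $t_l+h$ with one ramp, and provisionally hold the whole vector $\nu$ constant afterwards. This noise is admissible in (R). By causality and well-posedness, the corresponding solution agrees with the previous one up to $t_l$. It satisfies $|x|,|u|\le U$.

On the ramp,

$$|y_j|\ge c/2.\tag{18}$$

Indeed, if $j<i$, then $|\dot y_j|=|y_{j+1}|\le V$. If $j=i$, the noise moves $y_j$ away from zero, while $x_j$ moves by at most $Vs\le c/2$. If the ramp ends within $I$, then (17) gives

$$|y_i(t_l+s)|\ge r-Vs\ge r/2>C_nUh^{n+1-i}.\tag{19}$$

Suppose that $t_l+h\in I$. On $[t_l+s,t_l+h]$, (16) is an integrator chain with input bounded by $U$. Apply Lemma 2 with $z=y_j$, $p=n+1-j$ and $k=i-j$. In view of (19), there is $t_{l+1}\in[t_l+h/2,t_l+h]$ with $|y_j(t_{l+1})|>c$. Keep the noise up to $t_{l+1}$ and repeat.

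If $I=[0,\infty)$, the construction continues forever. Since $|y_j(t_l)|\ge c$ and $t_l\to\infty$, the signal $y$ does not tend to zero.

If $I=[0,T)$, the construction stops at some $t_l<T\le t_l+h$. If $T\le t_l+s$, then (18) excludes $y(T^-)=0$. Otherwise, $y(T^-)=0$ and backward integration of (16) would give $|y_i(t_l+s)|\le Uh^{n+1-i}$, contradicting (19).

*Step 4: The second plant.* Define $\theta(t)=\dot\nu_i(t)\psi(y(t))$ on the ramps, and $\theta(t)=0$ elsewhere. On the ramps, $y$ stays in the compact set $\{|y|\le V,\ |y_j|\ge c/2\}$, and $|\dot\nu_i|\le C\varepsilon_0/s$. So $\theta$ is bounded and continuous.

By Assumption 3 and (16), $y$ solves (1) with this parameter and the input $u$. That input is exactly the controller's response to the history of $y$. Hence $(y,u)$ is a noise-free closed-loop solution, and $y$ does not tend to zero. ∎

***Proof of Corollary 1:*** Theorem 1 shows that statement 1 implies statement 2. By (2) and continuity of $x$, statement 2 implies statements 3 and 4. If $\delta=\infty$, the class contains every bounded $\theta$ with $b\equiv1$. Theorem 2 then excludes statement 3, and also statement 4 when $j<i$. ∎

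***Proof of Corollary 2:*** Keep the supervisor, with all cycles free, and replace the attempt as follows. Put

$$A=m\big(\Lambda_m(R+m)+2(R+m)/\tau\big),\qquad W=A+R+2m+3.$$

Apply $u=-\varsigma A\operatorname{sgn}y(t_0)$ until $y(t)y(t_0)\le0$, and abort if this takes longer than $\tau/2$. Then apply $u=0$ for time $\min\{\tau/2,\,1/\Lambda_m(m+2)\}$. Abort at any time if $|y|\ge W$. This attempt does not use $\delta$.

Under the hypotheses of Lemma 5(i), $x\operatorname{sgn}y(t_0)$ decreases at a rate of at least $2(R+m)/\tau$ and stays in $[-m,R]$ until the sign change. So the sign change occurs in time. For any plant, continuity of $x$ gives $|x|\le\varepsilon$ at that instant.

During the final interval, $x$ moves by at most $1$ if $M,\varepsilon\le m$. For every $M$ and $\varepsilon\le1$, Gronwall's inequality bounds the final state of a completed attempt by $C\varepsilon$. Thus parts (i) and (ii) of Lemma 5 hold, and the estimate in (iii) holds at every scale for all $\varepsilon\le1$. Completed attempts also have a positive minimum duration at each level. The proof of Theorem 1 for nonflat regressors now applies unchanged. ∎

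## V. Examples

We apply the results to the two models of [1]. Both have linear, hence nonflat, regressors.

### Example 1: Benchmark

For

$$\dot x_1=x_2+\theta(t)x_1,\qquad \dot x_2=x_3,\qquad \dot x_3=b(t)u,$$

Assumption 3 holds with $i=j=1$ and $\psi(x)=1/x_1$. Under Assumptions 1–2, prescribed-time ISS is achievable if and only if $\delta<\infty$. No bound on the mean value of $\theta$ is needed.

### Example 2: Wing Rock

For

$$\dot x_1=x_2,\qquad \dot x_2=b(t)u+\theta_1(t)x_1+\theta_2(t)x_2,$$

Assumption 3 holds with $j=1$, $i=2$ and $\psi(x)=(1/x_1,0)^\top$. Under Assumption 2, any finite $\delta$ permits prescribed-time ISS. For $\delta=\infty$, the deadline is incompatible with (R) on $[0,T)$, and asymptotic regulation is incompatible with (R) on $[0,\infty)$. This holds even when $b\equiv1$ is known. It covers all four convergence modes considered in [1]: asymptotic, exponential, super-exponential and prescribed-time.

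## VI. Conclusions

Consider strict-feedback systems that satisfy Assumption 3 and have a known bound on the relative variation of the input gain. For them, noise-robust adaptive prescribed-time regulation is possible exactly when a bound on the parameter variation is known. The size of the parameters, the size and sign of the input gain, and the noise level may all remain unknown. The sufficiency part does not need Assumption 3.

The controller establishes what is achievable and has not been tuned for implementation. Its constants are large, and its switching times accumulate in Step 4, although its input amplitude tends to zero there. Three questions remain open: whether $c_0$ can be removed for flat regressors, whether $\kappa$ must be known, and which regressors outside Assumption 3 permit $\delta=\infty$.

## Appendix I: Proof of Lemma 1

Inequality (3) follows from $\phi_i(0)=0$ and the mean value theorem. For $a=1$, (4) holds because every seminorm on the finite-dimensional space $\mathcal G_i$ is bounded by a multiple of $\|\cdot\|$.

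Suppose that the regressors are nonflat. The kernels of the Taylor maps on $\mathcal G_i$ decrease with the order and have trivial intersection. Hence, for some $p$, the map from $f\in\mathcal G_i$ to its Taylor polynomial $P$ of degree $p$ is injective. The sum $[P]$ of the absolute values of its coefficients is therefore a norm on $\mathcal G_i$.

Put $g(z)=f(az)/a$ and $P^a(z)=P(az)/a$. Since $P(0)=0$,

$$a^{p-1}[P]\le[P^a]\le[P].$$

By Taylor's theorem, the $C^1$ norm of $g-P^a$ on $|z|\le\rho$ is at most $C_\rho a^p[P]\le C_\rho a[P^a]$. Thus the Lipschitz constant of $g$ on that cube is at most $C'_\rho[P^a]$.

It remains to bound $[P^a]$ by a fixed multiple of $\|g\|$. Equivalence of norms on polynomials gives $\|P^a\|\ge c[P^a]$. Hence $\|g\|\ge c[P^a]/2$ for all $a$ below some $a_*>0$. For $a\in[a_*,1]$, nonflatness gives

$$\|g\|\ge\max_{|x|\le a_*}|f(x)|\ge c'[P]\ge c'[P^a].$$

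Take $K(\rho)$ to be the maximum of $1$ and the best constants on the cube of radius $\rho$. ∎

## Appendix II: Proof of Lemma 2

Let $P$ be the Taylor polynomial of $z$ at $s_0$ of degree $p-1$. Then $|z-P|\le Uh^p$, so $|P|\le2Uh^p$ on $[s_1-h/2,s_1]$. Rescale $[s_1-h,s_1]$ to $[0,1]$. On polynomials of degree less than $n$, the maximum over $[1/2,1]$ is a norm, so it bounds all derivatives on $[0,1]$ up to a constant. Scaling back proves the claim, since $z^{(k)}(s_0)=P^{(k)}(s_0)$. ∎

## Appendix III: Proof of Lemma 3

Let $t^*$ be the first time at which some $|x_i|=4A_{i-1}$, or the end of the cascade if there is no such time. The $A_i$ are nondecreasing, so up to $t^*$ we have $|F_i|\le\Lambda(4A_{i-1})\le A_i/4$. For $i<n$ it follows that $|\dot x_i|\le5A_i$. Thus $x_i$ varies by at most $\eta/3$ on a tick.

We claim that, in a phase of layer $i$ starting at time $s$, and for $t\le t^*$,

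$$|x_i(t)-r|\le\max\Big\{|x_i(s)-r|-\frac{A_i}4(t-s),\ e\Big\}+\eta.\tag{20}$$

First note a consequence. We have $|x_i(s)-r|\le5A_{i-1}$, so (6) and (20) imply

$$|x_i(t)-r|\le e+\eta\le A_{i-1}/4\quad\text{for }t-s\ge h_{i-1}/100.\tag{21}$$

Hence, over a full call of layer $i$ with command $\chi=\pm A_{i-1}$ that ends by $t^*$, the mean of $x_i\operatorname{sgn}\chi$ is at least

$$\big(0.96\cdot\tfrac34-0.04\cdot4\big)A_{i-1}\ge A_{i-1}/2.\tag{22}$$

We prove (20) by downward induction on $i$. For $i=n$, whenever $|x_n-r|\ge e+\eta$ the input is $v=-A_n\operatorname{sgn}(x_n-r)$. Since $B\ge1$, the distance $|x_n-r|$ then decreases at a rate of at least $3A_n/4$. This gives (20).

Let $i<n$, and assume (20) for layer $i+1$. Put $e_l=|x_i(s+lh_i)-r|$. Consider a full tick that ends by $t^*$ and is not the last of its call. If $e_l>e$, then $y_i-r$ has the sign of $x_i-r$ at the start of the tick. By (22) for layer $i+1$, the net displacement of $x_i$ in the direction of $r$ lies between $h_iA_i/4$ and $\eta/3$. Therefore

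$$e_{l+1}\le\max\{e_l-h_iA_i/4,\ \eta/3\}.$$

If $e_l\le e$, then $e_{l+1}\le e+\eta/3$. So at the start of every tick of the phase,

$$e_l\le\max\{e_0-lh_iA_i/4,\ e+\eta/3\}.$$

Within any tick, including the last, $x_i$ moves by at most $\eta/3$. Since also $h_iA_i/4\le\eta/3$, (20) follows.

By (21) and $R\le A_0$, every phase starts with $|x_i|\le5A_{i-1}/4$. Then (20) gives

$$|x_i|\le A_{i-1}+\tfrac94A_{i-1}+\eta<4A_{i-1}$$

up to $t^*$. Hence $t^*$ is the end of the cascade, and (21) gives the bound at the end of every phase. By the rule for last ticks, every layer finishes with reference $0$. Thus the final state satisfies $|x|\le e+\eta$. ∎
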